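# AN INTEGRAL TEST FOR UNIFORM DENSITY ESTIMATION FROM SHORT-RANGE DEPENDENT CAUSAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a causal process with a bounded conditional density and a finite moment of some positive order. Let $f$ be the density of $p$ consecutive values, and let $\Theta(y)$ be the sum of the projective norms of their conditional density at $y$. For power-type bandwidths, we show that the kernel estimator attains the iid uniform rate almost surely if $\int\Theta^2/\log(e+1/f)<\infty$. No derivatives of the conditional density are needed. The test is exact for classes specified by a smooth product density and a Lipschitz envelope for $\Theta$ that dominates its square root. When the test fails, no estimator attains the rate throughout the class. For these classes we also find the exact test for the rate in probability, and the minimax rate. If $\Theta$ is bounded and $f$ is standard normal, the iid rate is guaranteed almost surely for $p=1$, only in probability for $p=2$, and in neither sense for $p\ge3$.

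**Keywords:** Kernel density estimation; Predictive dependence; Integral test; Minimax lower bound; Maximal inequality; Martingale.

## 1 Introduction

Suppose that we observe a stretch of the real-valued series

$$X_t=F(\ldots,\varepsilon_{t-1},\varepsilon_t),\tag{1}$$

driven by independent and identically distributed (iid) random elements $\varepsilon_t$. Fix $p\ge1$, and put $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$ and $Y_t=(X_{t+1},\ldots,X_{t+p})$. The kernel estimator of the density $f$ of $Y_0$ is

$$f_n(x)=\frac1n\sum_{t=0}^{n-1}K_{b_n}(x-Y_t),\qquad K_b(u)=b^{-p}\prod_{l=1}^pK(u_l/b).$$

We compare its uniform deviation with the rate for independent data:

$$D_n=\sup_{x\in\mathbb R^p}|f_n(x)-\mathbb Ef_n(x)|,\qquad \rho_n=\Big(\frac{\log n}{nb_n^p}\Big)^{1/2}.$$

Let $f(y|\mathcal F_t)$ be a jointly measurable, stationary version of the conditional density of $Y_t$ given $\mathcal F_t$, and take $f(y)=\mathbb Ef(y|\mathcal F_0)$. Assume that for some $f_*<\infty$ and $\alpha>0$,

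$$\sup_yf(y|\mathcal F_0)\le f_*\ \text{ almost surely},\qquad \mathbb E|X_0|^\alpha<\infty.\tag{2}$$

With $\mathcal P_k=\mathbb E(\cdot|\mathcal F_k)-\mathbb E(\cdot|\mathcal F_{k-1})$ and $\|\xi\|=(\mathbb E\xi^2)^{1/2}$, dependence at the point $y$ is measured by

$$\theta_j(y)=\|\mathcal P_0f(y|\mathcal F_j)\|,\qquad \Theta(y)=\sum_{j\ge0}\theta_j(y).$$

Wu (2003) uses two different dependence conditions. His central limit theorem for $f_n(x)$ asks only that

$$\sup_y\Theta(y)<\infty.\tag{3}$$

His almost sure bound $D_n=O(\rho_n)$, stated for $\log^2n=o(nb_n^p)$, involves $2^p$ mixed derivatives:

$$\sum_{j\ge0}\Big(\sum_{\mathbf a\in\{0,1\}^p}\int\|\mathcal P_0\,\partial^{\mathbf a}f(y|\mathcal F_j)\|^2dy\Big)^{1/2}<\infty.\tag{4}$$

We ask how far (4) can be weakened, and in particular whether (3) is enough.

For independent data, the rate $\rho_n$ needs no tail condition (Stute (1982), Giné and Guillou (2002)). Hansen (2008) obtained it under strong mixing. Phandoidaen and Richter (2021) obtained it in probability under polynomially decaying functional dependence, with a conditional density that is Lipschitz in the conditioning variable. The martingale approach used here goes back to Wu and Mielniczuk (2002) and Wu (2003). It was developed further by Wu, Huang and Huang (2010). The derivatives in (4) can already be removed by combining the Cauchy–Schwarz inequality with the Hilbert space law of the iterated logarithm of Cuny (2015). That argument needs $\sum_j(\int\theta_j^2)^{1/2}<\infty$, which forces $\Theta\in L^2$ and does not cover (3). We know of no earlier lower bound for this question.

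We show that the relevant quantity is

$$\int_{\mathbb R^p}\frac{\Theta^2(y)}{\log(e+1/f(y))}\,dy.$$

Under (2), its finiteness gives the almost sure rate for regularly varying bandwidths of negative index with $\log n=O(nb_n^p)$. The corresponding weak-type condition gives the rate in probability. Both conditions are necessary, for the kernel estimator and for all other estimators, over the classes of Section 2.2. These classes are built on a smooth product density and a Lipschitz envelope for $\Theta$. Under (3), therefore, the answer depends on the tails and on the dimension, and no polynomial moment is sufficient.

Giné, Koltchinskii and Zinn (2004) found tail and integral tests for *weighted* suprema with independent data. Our supremum is unweighted, and the obstruction comes from dependence alone. The upper bounds rest on a maximal inequality that is summable over all dyadic sample sizes (Lemma 2). For the lower bounds we construct processes in which a rare, temporary bump in the conditional density cannot be distinguished from a permanent bump in $f$.

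Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main Results

The kernel $K$ is a Hölder continuous probability density with compact support. We write $\|\cdot\|_\infty$ for the supremum over $\mathbb R^p$. For a density $f$ and a measurable $w\ge0$, define

$$I(f,w)=\int_{\{f>0\}}\frac{w^2(y)\,dy}{\log(e+1/f(y))},\qquad J(f,w)=\sup_{0<\lambda\le1}\frac{1}{\log(e+1/\lambda)}\int_{\{f>\lambda\}}w^2(y)\,dy.$$

Then $J(f,w)\le I(f,w)\le\int w^2$. We also consider the case in which lag and location separate:

$$\theta_j(y)\le c_jw(y)\ \text{ for all }j,y,\qquad \sum_jc_j<\infty.\tag{5}$$

For $w\equiv1$, this is (3) with the supremum moved inside the sum.

### 2.1 Upper bounds

**Theorem 1.** *Assume (2), $b_n\to0$ and $\log n=O(nb_n^p)$.*

*(a) If $J(f,\Theta)<\infty$, then $\mathbb ED_n=O(\rho_n)$.*

*Suppose in addition that $b_n$ is regularly varying with negative index.*

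*(b) If $I(f,\Theta)<\infty$, then $D_n=O(\rho_n)$ almost surely.*

*(c) If (5) holds and $J(f,w)<\infty$, then $D_n=O(\rho_n)$ almost surely.*

By Minkowski's inequality, the terms with $\mathbf a=0$ in (4) already give $\Theta\in L^2$. For these bandwidths, (b) therefore contains Wu's bound. His theorem does not require regular variation.

### 2.2 Lower bounds and the minimax rate

Let $\Sigma(L)$ be the set of differentiable densities on $\mathbb R^p$ such that

$$|f(y+z)-f(y)-z\cdot\nabla f(y)|\le L|z|^2\quad\text{for all }y,z.$$

This is the smoothness class in Corollary 3 of Wu (2003). The iid rate for it is $r_n=(n^{-1}\log n)^{2/(p+4)}$.

**Condition 1.** *The density $\varphi(y)=g(y_1)\cdots g(y_p)$ belongs to $\Sigma(L)$, where $g$ is a density with a finite moment of some positive order. The function $w$ is Lipschitz, and $w\ge c\sqrt\varphi$ for some $c>0$.*

The choice $w\equiv1$ is allowed, because $\varphi$ is bounded. For $p=1$ the product form is no restriction.

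Let $\mathcal C$ be the class of processes (1) satisfying

$$f\in\Sigma(2L),\qquad f\le2\varphi,\qquad f(\cdot|\mathcal F_0)\le B,\qquad\Theta\le Bw.$$

Let $\mathcal C^*$ be the subclass in which (5) holds with $\sum c_j\le B$. Here $B$ is any fixed number that is at least the constant $B_0(p,\varphi,w)$ of Lemma 3.

**Theorem 2.** *Assume Condition 1. Let $b_n$ be regularly varying with index in $(-1/p,0)$.*

*(a) If $I(\varphi,w)=\infty$, there is a process in $\mathcal C$ with $f=\varphi$ such that $\limsup_nD_n/\rho_n=\infty$ almost surely.*

*(b) If $J(\varphi,w)=\infty$, there is a process in $\mathcal C^*$ with $f=\varphi$ such that $D_n/\rho_n\to\infty$ in probability along a subsequence.*

Changing the estimator does not help. By an estimator $\tilde f_n$ we mean any measurable rule based on $X_1,\ldots,X_{n+p-1}$. It may use $\varphi$, $w$, $L$ and $B$.

**Theorem 3.** *Assume Condition 1, and let $(\tilde f_n)$ be any sequence of estimators.*

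*(a) If $I(\varphi,w)=\infty$, then for some process in $\mathcal C$ we have $\limsup_n\|\tilde f_n-f\|_\infty/r_n=\infty$ almost surely.*

*(b) If $J(\varphi,w)=\infty$, then for some process in $\mathcal C^*$ the sequence $\|\tilde f_n-f\|_\infty/r_n$ is not bounded in probability.*

Call the rate $r_n$ *attainable* on a class if one sequence of estimators has uniform error $O(r_n)$ for every process in the class.

**Corollary 1.** *Assume Condition 1. On $\mathcal C$, the rate $r_n$ is attainable almost surely if and only if $I(\varphi,w)<\infty$, and in probability if and only if $J(\varphi,w)<\infty$. On $\mathcal C^*$, attainability in either sense is equivalent to $J(\varphi,w)<\infty$.*

*Proof.* Necessity is Theorem 3. For sufficiency, take a symmetric $K$ and $b_n=\sqrt{r_n}$. Then $\rho_n=r_n$ and the bias is $O(r_n)$. Since $f\le2\varphi$, condition (2) holds, $I(f,w)\le2I(\varphi,w)$ and $J(f,w)\le2J(\varphi,w)$. Now apply Theorem 1. ◇

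The next theorem gives the size of the loss. Put

$$W(\lambda)=\int_{\{\varphi>\lambda\}}w^2(y)\,dy,\qquad \ell_n=\inf\{\lambda>0:W(\lambda)\le n\lambda^{(p+4)/2}\}.$$

**Theorem 4.** *Under Condition 1, as $n\to\infty$,*

$$\inf_{\tilde f_n}\sup_{\mathcal C}\mathbb E\|\tilde f_n-f\|_\infty\asymp\inf_{\tilde f_n}\sup_{\mathcal C^*}\mathbb E\|\tilde f_n-f\|_\infty\asymp\max(r_n,\ell_n).$$

## 3 Applications

### 3.1 Uniform rates under the central limit condition

Under (3) we take $w\equiv1$, so that $W(\lambda)$ is the volume of a level set.

**Corollary 2.** *Assume (2) and (3). If $\mathbb E\exp(c|X_0|^p)<\infty$ for some $c>0$, then $J(f,\Theta)<\infty$. If $\mathbb E\exp\{|X_0|^p\log^{1+c}(e+|X_0|)\}<\infty$ for some $c>0$, then $I(f,\Theta)<\infty$.*

*Proof.* Let $\chi$ be increasing with $\mathbb Ee^{\chi(|X_0|)}<\infty$, and write $\chi_y=\chi(\max_l|y_l|)$. Then $\int f(y)e^{\chi_y}dy<\infty$, so the set $\{f(y)>e^{-\chi_y}\}$ has finite volume. Off this set, $\log(e+1/f(y))\ge\max(1,\chi_y)$, and $f(y)>\lambda$ implies $\chi_y<\log(1/\lambda)$. Both claims follow by integration. ◇

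**Example 1.** Let $\varphi$ be standard normal. Then $\log(e+1/\varphi(y))\asymp1+|y|^2$, and $W(\lambda)\asymp\log^{p/2}(1/\lambda)$ as $\lambda\to0$. On $\mathcal C$ we obtain:

| | $r_n$ almost surely | $r_n$ in probability | minimax rate |
|---|---|---|---|
| $p=1$ | yes | yes | $r_n$ |
| $p=2$ | no | yes | $r_n$ |
| $p\ge3$ | no | no | $(n^{-1}\log^{p/2}n)^{2/(p+4)}$ |

In the counterexamples of Theorem 2, any $p$ consecutive observations are exactly independent standard normal variables. For $p=2$, moving the supremum in (3) inside the sum restores the almost sure rate, by Theorem 1(c).

**Example 2.** Let $g$ be Student's density with $d>0$ degrees of freedom. Then $W(\lambda)\asymp\lambda^{-1/(1+d)}\log^{p-1}(1/\lambda)$, and the minimax rate is

$$\big(n^{-1}\log^{p-1}n\big)^{2/\{p+4+2/(1+d)\}}.$$

This exceeds $r_n$ by a power of $n$, however large $d$ is.

### 3.2 Nonlinear time series

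Theorem 3 of Wu (2003) treats geometrically contracting autoregressions whose conditional density is bounded and uniformly Hölder in the conditioning variables. It gives $\sup_y\theta_j(y)\le Ce^{-cj}$. This verifies (3), but (4) is not checked there.

Under (2) we also have $\theta_j^2(y)\le\mathbb Ef^2(y|\mathcal F_0)\le f_*f(y)$. Summing the smaller of the two bounds gives $\Theta\le C\sqrt f\log(e+1/f)$. Hence $I(f,\Theta)\le C\int f\log(e+1/f)$, which is finite by (11) below. Theorem 1(b) thus applies to these models with no further smoothness assumption.

## 4 Proofs

The positive constants $c$ and $C$ may change from line to line. Following Wu (2003), write

$$f_n-\mathbb Ef_n=M_n+\frac1nK_{b_n}*H_n,\qquad H_n(y)=\sum_{t=0}^{n-1}\{f(y|\mathcal F_t)-f(y)\},\tag{6}$$

where $M_n(x)=n^{-1}\sum_{t=0}^{n-1}\{K_{b_n}(x-Y_t)-\mathbb E[K_{b_n}(x-Y_t)|\mathcal F_t]\}$. The first lemma is essentially his Lemma 5.

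**Lemma 1.** *Assume (2), $b_n\le1$ and $\log n\le C_0nb_n^p$. Then $\|M_n\|_\infty=O(\rho_n)$ almost surely, and $\mathbb E\|M_n\|_\infty\le C\rho_n$ for $n\ge3$. The constant depends only on $p,K,f_*,\alpha,C_0$ and a bound for $\mathbb E|X_0|^\alpha$.*

*Proof.* Freedman (1975) showed that a sum of martingale differences bounded by $a$, with total conditional variance at most $v$, exceeds $u$ in modulus with probability at most $2\exp\{-u^2/(2v+2au)\}$. Within each residue class of $t$ modulo $p$, the summands of $nM_n(x)$ are martingale differences. Their moduli and conditional variances are at most $Cb_n^{-p}$. Since $\rho_n$ is bounded,

$$\mathbb P(|M_n(x)|>A\rho_n)\le2p\,n^{-cA},\qquad A\ge1.$$

The Hölder constant of $M_n$ is at most $Cn^2$, and $\rho_n\ge n^{-1/2}$. So on the ball $|x|\le n^{4/\alpha}$ it suffices to take a union bound over a grid of polynomial size. The supremum outside the ball has expectation at most

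$$Cb_n^{-p}\,\mathbb P(|Y_0|>n^{4/\alpha}-C)\le Cn^{-3}.$$

Hence $\mathbb P(\|M_n\|_\infty>C\rho_n)\le Cn^{-2}$. The two claims follow from the Borel–Cantelli lemma and the bound $\|M_n\|_\infty\le Cn$. ◇

The next lemma assumes the projective condition of Hannan (1973). A second moment bound shows that each term of the series (7) is $O(\Theta^2)$. We need the same bound for the whole series.

**Lemma 2.** *Let $\xi_t$ be a centered, square integrable sequence of the form (1). Put $\theta_j=\|\mathcal P_0\xi_j\|$, suppose that $\Theta=\sum_{j\ge0}\theta_j<\infty$, and let*

$$Z_k=2^{-k/2}\max_{n\le2^k}\Big|\sum_{t=0}^{n-1}\xi_t\Big|.$$

*Then $\|\sum_{t=0}^{n-1}\xi_t\|\le\sqrt n\,\Theta$. If $u_{k+1}\ge\Lambda u_k>0$ for $k\ge k_0$, where $\Lambda>1$, then*

$$\sum_{k\ge k_0}u_k\,\mathbb E(Z_k-u_k)_+\le C_\Lambda\Theta^2,\tag{7}$$

*with $C_\Lambda$ depending only on $\Lambda$.*

*Proof.* First let $\chi_t\ge0$ be stationary and integrable, and put $\bar\chi_k=2^{-k}\sum_{t=0}^{2^k-1}\chi_t$. If $v_{k+1}\ge\Lambda^2v_k>0$, we claim that

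$$\sum_{k\ge k_0}v_k\,\mathbb P(\bar\chi_k>v_k)\le(1-\Lambda^{-2})^{-1}\mathbb E\chi_0.\tag{8}$$

Call a dyadic block of length $2^k$ in $[0,2^N)$, with $k\ge k_0$, *heavy* if the average of $\chi_t$ over it exceeds $v_k$. Give such a block the weight $2^kv_k$. The heavy blocks contained in a maximal heavy block $T$ of length $2^l$ have total weight at most

$$2^l\sum_{k=k_0}^lv_k\le(1-\Lambda^{-2})^{-1}2^lv_l\le(1-\Lambda^{-2})^{-1}\sum_{t\in T}\chi_t.$$

The maximal blocks are disjoint. The expected total weight of all heavy blocks is $2^N\sum_{k=k_0}^Nv_k\mathbb P(\bar\chi_k>v_k)$. Dividing by $2^N$ and letting $N\to\infty$ proves (8).

Now fix $j$. The variables $d_t=\mathcal P_{t-j}\xi_t$ are stationary martingale differences of norm $\theta_j$. Define $Z_{k,j}$ from them as $Z_k$ is defined from $\xi_t$. Put $\chi_t=d_t^2+\mathbb E(d_t^2|\mathcal F_{t-j-1})$.

Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2r)\le16\Phi(r)$. Theorem 21.1 of Burkholder (1973) states that

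$$\mathbb E\Phi(M^*)\le C\,\mathbb E\Phi(s)+C\,\mathbb E\Phi(d^*),$$

with an absolute constant. Here $M^*$, $s$ and $d^*$ are the maximal function, the conditional square function and the largest absolute increment of a martingale. Consequently, for $u>0$,

$$\mathbb E\Phi(Z_{k,j}/u)\le C\,\mathbb E\Phi(\sqrt{\bar\chi_k}/u).\tag{9}$$

Take $\Phi(r)=\min(r^4,r)$, so that $(z-u)_+\le u\Phi(z/u)$. By (9), and by (8) with $v_k=r^2u_k^2$,

$$\begin{aligned}\sum_ku_k\mathbb E(Z_{k,j}-u_k)_+&\le C\int_0^\infty\Phi'(r)\sum_ku_k^2\,\mathbb P(\bar\chi_k>r^2u_k^2)\,dr\\&\le C_\Lambda\theta_j^2\int_0^\infty\frac{\Phi'(r)}{r^2}\,dr=3C_\Lambda\theta_j^2.\end{aligned}\tag{10}$$

Finally, $\xi_t=\sum_j\mathcal P_{t-j}\xi_t$ almost surely and in $L^2$. The triangle inequality gives the first assertion of the lemma, and also $Z_k\le\sum_jZ_{k,j}$. Discard the lags with $\theta_j=0$ and put $a_j=\theta_j/\Theta$. Then

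$$(Z_k-u_k)_+\le\sum_j(Z_{k,j}-a_ju_k)_+.$$

Applying (10) with the thresholds $a_ju_k$ bounds the left side of (7) by $C_\Lambda\sum_j\theta_j^2/a_j=C_\Lambda\Theta^2$. ◇

*Proof of Theorem 1.* By Lemma 1, only the last term of (6) needs attention. Splitting the integral at $|y|=\lambda^{-1/(p+\alpha)}$ gives

$$\int_{\{f\le\lambda\}}f\le C\lambda^{\alpha/(p+\alpha)}.\tag{11}$$

Put $\tau=2(p+\alpha)/\alpha$, so that the set $\{f\le n^{-\tau}\}$ has mass at most $Cn^{-2}$.

(a) For any Borel set $\Omega$, the Cauchy–Schwarz inequality and Lemma 2 give

$$\frac1n\mathbb E\|K_b*(H_n\mathbf 1_\Omega)\|_\infty\le C\Big(\frac1{nb^p}\int_\Omega\Theta^2\Big)^{1/2}.\tag{12}$$

For $\Omega=\{f>n^{-\tau}\}$ and $b=b_n$, this is $O(\rho_n)$. Since $\mathbb E|H_n(y)|\le2nf(y)$, the complement of $\Omega$ contributes at most $Cb_n^{-p}n^{-2}=o(\rho_n)$.

(b) Fix $\delta\in(0,1)$, and put $\beta_k=b_{2^k}$ and $u_k=\delta(k/\beta_k^p)^{1/2}$. Regular variation shows that $u_{k+1}/u_k$ has a limit greater than one, and that $b_n\asymp\beta_k$ for $2^{k-1}<n\le2^k$. Also $u_k\le C2^{k/2}$. All sums over $k$ below start at a sufficiently large $k_0$.

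Define $Z_k(y)$ from $\xi_t=f(y|\mathcal F_t)-f(y)$. For $2^{k-1}<n\le2^k$ we have $|H_n|\le2^{k/2}\{u_k+(Z_k-u_k)_+\}$. Therefore

$$\frac1n\|K_{b_n}*H_n\|_\infty\le C\delta\rho_n(1+T_k),\qquad T_k=\frac1{\beta_k^pu_k}\int(Z_k(y)-u_k)_+\,dy,\tag{13}$$

where $C$ does not depend on $\delta$. Put $e_k(y)=u_k\mathbb E(Z_k(y)-u_k)_+$, so that $\delta^2\,\mathbb ET_k=k^{-1}\int e_k$. It suffices to prove that

$$\sum_k\frac1k\int e_k(y)\,dy<\infty.\tag{14}$$

Indeed, (14) gives $T_k\to0$ almost surely. Since $\delta$ is arbitrary, the left side of (13) is then $o(\rho_n)$ almost surely.

Let $\Omega_k=\{f>2^{-\tau k}\}$. From $\mathbb EZ_k(y)\le2^{k/2+1}f(y)$ we get $e_k\le C2^kf$. Hence $\int_{\Omega_k^c}e_k\le C2^{-k}$. On $\Omega_k$ we have $\log(e+1/f)\le Ck$, so by (7),

$$\sum_k\frac1k\int_{\Omega_k}e_k\le C\int_{\{f>0\}}\frac{\sum_ke_k(y)}{\log(e+1/f(y))}\,dy\le C\,I(f,\Theta).$$

This proves (14).

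(c) Only the integrals over $\Omega_k$ in (14) need a new argument. By hypothesis, $\int_{\Omega_k}w^2\le Ck$. We may assume that all $c_j>0$. Rank the lags in decreasing order of $c_j$; the lag of rank $r$ has $c_j\le C/r$. Choose $\eta\in(0,1)$ such that $u_k^2\ge2^{5\eta k}$ for large $k$.

For $2^m\le k<2^{m+1}$, divide the lags into three groups by rank:

$$r\le2^{\eta2^m},\qquad 2^{\eta2^m}<r\le2^{2^{m+2}},\qquad r>2^{2^{m+2}}.$$

Let $\xi_t^{(l)}$ be the sum of $\mathcal P_{t-j}\xi_t$ over group $l$, and let $Z_k^{(l)}$ be the associated maximum. Then $e_k\le\sum_{l=1}^3e_k^{(l)}$, where $e_k^{(l)}=u_k\mathbb E(Z_k^{(l)}-u_k/3)_+$.

The first group has at most $2^{\eta k}$ lags. Since $|\mathcal P_0\xi_j|\le f_*$, inequality (9) with $\Phi(r)=r^4$ gives $\mathbb EZ_{k,j}^4\le C\,\mathbb E(\mathcal P_0\xi_j)^4\le Cw^2$. Thus

$$e_k^{(1)}\le27u_k^{-2}\,\mathbb E(Z_k^{(1)})^4\le C2^{-\eta k}w^2.$$

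In the third group, orthogonality gives $\|\xi_t^{(3)}\|^2\le C2^{-2k}w^2$. Thus

$$e_k^{(3)}\le3\,\mathbb E(Z_k^{(3)})^2\le3\cdot2^k\|\xi_0^{(3)}\|^2\le C2^{-k}w^2.$$

Both groups make a finite contribution to (14).

Let $\gamma_m$ be the sum of the $c_j$ in the second group. By (7),

$$\sum_{2^m\le k<2^{m+1}}\frac1k\int_{\Omega_k}e_k^{(2)}\le C2^{-m}\gamma_m^2\int_{\Omega_{2^{m+1}}}w^2\le C\gamma_m^2.$$

Each lag belongs to the second group for a bounded number of values of $m$. So $\sum_m\gamma_m<\infty$, and (14) follows. ◇

We turn to the lower bounds, and assume Condition 1 from now on. Superposing independent rare components on different time scales is a familiar source of counterexamples in limit theory; see Herrndorf (1983). The causal representation below uses the splitting idea of Nummelin (1978).

*Cubes.* Taking $z=-\nabla\varphi(y)/(2L)$ in the definition of $\Sigma(L)$ gives $|\nabla\varphi|^2\le4L\varphi$. It follows that $\sqrt\varphi$ is Lipschitz with constant $\sqrt L$. Being square integrable, it vanishes at infinity. In particular $\varphi$ is bounded, $W(\lambda)<\infty$ for $\lambda>0$, and $0<\ell_n\to0$.

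Call a half-open dyadic cube $Q$ of side $h$ *admissible* if $h\le c_0\inf_Q\sqrt\varphi$. By the assumptions on $w$, we can fix $c_0\in(0,1]$ so that $\sup_Qw\le2\inf_Qw$ on every admissible cube. Dyadic subcubes of admissible cubes are admissible.

Let $U_k$ be the union of the admissible cubes of side $2^{-k}$, and put $\omega_k=\int_{U_k}w^2$. The sets $U_k$ are bounded and increasing. With $C_1=(c_0^{-1}+\sqrt{Lp})^2$,

$$\{\varphi\ge C_14^{-k}\}\subset U_k\subset\{\varphi\ge4^{-k}\}.\tag{15}$$

Hence $\log(e+1/\varphi)\ge ck$ off $U_{k-1}$, and $W(C_14^{-k})\le\omega_k$. These two bounds give

$$I(\varphi,w)=\infty\ \Rightarrow\ \sum_{k\ge1}\frac{\omega_k-\omega_{k-1}}k=\infty,\qquad J(\varphi,w)=\infty\ \Rightarrow\ \limsup_k\frac{\omega_k}k=\infty.\tag{16}$$

*Bumps.* A *scheme* is a finite or infinite list of levels. Level $i$ consists of:

- a finite family $\mathcal Q_i$ of admissible cubes of side $h_i$;
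- a height $\lambda_i>0$, with $\lambda_i\le\frac12\inf_Q\varphi$ for $Q\in\mathcal Q_i$;
- a sample size $n_i$, a mean lifetime $N_i>1$, and a weight $\delta_i\in(0,1]$.

All the cubes of a scheme are pairwise disjoint. If there are infinitely many levels, we require $h_i\to0$.

Fix a smooth $\psi$ with compact support in $(-1/2,1/2)$, such that $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ near $0$. For $Q\in\mathcal Q_i$ with center $z_Q$, and for signs $s_Q\in\{-1,0,1\}$, put

$$\Psi_Q(y)=\lambda_i\prod_{l=1}^p\psi\Big(\frac{y_l-z_{Q,l}}{h_i}\Big),\qquad\varphi_s=\varphi+\sum_Qs_Q\Psi_Q.$$

Then $\varphi/2\le\varphi_s\le3\varphi/2$. Integrating out any one coordinate of $\varphi_s$ gives $\nu=g^{\otimes(p-1)}$.

There is a constant $a=a(p,L,\psi)\in(0,1/2]$ such that

$$\lambda_i\le ah_i^2\ \text{ for all }i\quad\Longrightarrow\quad\varphi_s\in\Sigma(2L)\ \text{ for all }s.\tag{17}$$

To see this, note that the supports are disjoint. For small $a$, every finite sum of signed bumps therefore has a Hessian of norm at most $2L$. These sums and their gradients converge uniformly.

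*The environment.* For $Q\in\mathcal Q_i$, put

$$\pi_Q=\min\Big\{1,\frac{\delta_i^2\inf_Qw^2}{N_i\lambda_i^2}\Big\}.$$

Take independent variables $R_{i,t}$ and $\eta_{Q,t}$, $t\in\mathbb Z$. Here $R_{i,t}$ is Bernoulli with mean $1/N_i$. The variable $\eta_{Q,t}$ equals $\pm1$ with probability $\pi_Q/2$ each, and $0$ otherwise. Let $\mathcal E$ be the $\sigma$-field they generate.

Set $S_{Q,t}=\eta_{Q,t'}$, where $t'$ is the last time $\le t$ with $R_{i,t'}=1$. We also allow any set of levels to be *frozen*. At a frozen level, $S_{Q,t}=s_Q$ is deterministic and constant in time. Write $S_t=(S_{Q,t})_Q$.

*The observations.* For $v\in\mathbb R^{p-1}$, define the transition density $q_s(x|v)=\varphi_s(v,x)/\nu(v)$, with $q_s(\cdot|v)=g$ if $\nu(v)=0$. Then $g/2\le q_s(\cdot|v)\le3g/2$. Put $V_t=(X_{t-p+2},\ldots,X_t)$. For $p=1$ this vector is empty and $q_s=\varphi_s$.

Take further independent fair coins $\zeta_t$ and uniform variables $\zeta_t'$. If $\zeta_t$ is heads, let $X_t$ be the $\zeta_t'$-quantile of $g$. Otherwise let it be the $\zeta_t'$-quantile of the density $2q_{S_t}(\cdot|V_{t-1})-g$. Thus $X_t$ is drawn from $q_{S_t}(\cdot|V_{t-1})$.

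A run of $p-1$ heads determines the state regardless of the earlier past. The recursion therefore has an almost surely unique solution on $\mathbb Z$. It has the form (1), with $\varepsilon_t=(\zeta_t,\zeta_t',(R_{i,t})_i,(\eta_{Q,t})_Q)$.

**Lemma 3.** *There is a constant $B_0=B_0(p,\varphi,w)$ such that the following hold for every scheme and every choice of frozen levels and signs.*

*(a) Given $\mathcal E$, the vector $Y_t$ has density $\varphi_{S_{t+p}}$. In particular, $V_t$ has density $\nu$ and is independent of $\mathcal E$. Moreover $f=\varphi+\sum s_Q\Psi_Q$, where the sum is over the frozen cubes.*

*(b) We have $f(\cdot|\mathcal F_0)\le B_0$ and $\Theta\le B_0w$. If $\sum_i\delta_i\le1$, then (5) holds with $\sum_jc_j\le B_0$.*

*(c) If $b_n\le1$, then $\operatorname{Var}(f_n(x)|\mathcal E)\le C/(nb_n^p)$ for all $x$.*

*Proof.* Given $\mathcal F_t\vee\mathcal E$, the density of $Y_t$ is $\Gamma_t(y,V_t)$, where

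$$\Gamma_t(y,v)=\prod_{l=1}^pq_{S_{t+l}}(y_l|y_{l-p+1},\ldots,y_{l-1}),\qquad(y_{2-p},\ldots,y_0)=v.$$

Thus $f(y|\mathcal F_t)=\mathbb E[\Gamma_t(y,V_t)|\mathcal F_t]$. Both densities are at most $(3/2)^p\varphi(y)$.

Every $q_s$ preserves $\nu$. Integrating out $y_{2-p},\ldots,y_0$ in this order gives

$$\int\Gamma_t(y,v)\nu(v)\,dv=\varphi_{S_{t+p}}(y).$$

Start a second chain at a time $t'\le t$ from an independent state with law $\nu$, and drive it by the same inputs. The two states agree at time $t$ if a run of $p-1$ heads has occurred in between. This fails with probability at most $Ce^{-c(t-t')}$. Hence

$$\big|\mathbb E[\Gamma_t(y,V_t)|\mathcal F_{t'}\vee\mathcal E]-\varphi_{S_{t+p}}(y)\big|\le Ce^{-c(t-t')}\varphi(y),\tag{18}$$

with constants depending only on $p$. Conditioning on $\mathcal E$ and letting $t'\to-\infty$ proves (a), since the unfrozen signs have mean zero.

For an unfrozen $Q\in\mathcal Q_i$ and $m\ge0$, we have $\mathbb E(S_{Q,m}|\mathcal F_0)=(1-1/N_i)^mS_{Q,0}$. Also

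$$\|\mathcal P_0S_{Q,0}\|^2=\pi_Q\{1-(1-1/N_i)^2\}\le2\pi_Q/N_i.$$

For $y\in Q$, inequality (18) with $t'=0$ now gives

$$\begin{aligned}\theta_j(y)&\le Ce^{-cj}\varphi(y)+\lambda_i\|\mathcal P_0S_{Q,j+p}\|\\&\le Ce^{-cj}\varphi(y)+\frac{\sqrt2\,\delta_i}{N_i}\Big(1-\frac1{N_i}\Big)^jw(y).\end{aligned}\tag{19}$$

The last term is absent when $y$ lies in no unfrozen cube. Since $\varphi\le Cw$, summation over $j$ gives $\Theta\le B_0w$. If $\sum\delta_i\le1$, take $c_j=Ce^{-cj}+\sqrt2\sum_i\delta_iN_i^{-1}(1-1/N_i)^j$. This proves (b).

For (c), each $K_{b_n}(x-Y_t)$ has conditional mean at most $C$ and conditional second moment at most $Cb_n^{-p}$, given $\mathcal E$. By (18), the conditional covariance of two such terms at lag $m\ge p$ has modulus at most $Ce^{-cm}$. Summing the covariances proves (c). ◇

In the unfrozen environment, define

$$A_i=\{S_{Q,0}\ne0\text{ for some }Q\in\mathcal Q_i\},$$

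$$G_i=\{R_{l,t}=0\text{ for all levels }l\ge i\text{ and all }1\le t<n_i+p\},$$

and put $E_i=A_i\cap G_i$. The events $A_i$ are independent, and the family $(A_i)$ is independent of $(G_i)$. Using $1-\min(1,x)\le e^{-x}$ and $\sup_Qw\le2\inf_Qw$, we get

$$\mathbb P(A_i)\ge1-e^{-\mu_i},\qquad\mu_i=\frac{\delta_i^2}{4N_i\lambda_i^2h_i^p}\sum_{Q\in\mathcal Q_i}\int_Qw^2.\tag{20}$$

On $A_i$, let $Q(i)$ be the first cube of $\mathcal Q_i$, in a fixed order, with $S_{Q,0}\ne0$. Write $z_i$ for its center.

Next we choose the process at random. Draw, independently, the unfrozen $S_0$, a state $V_0$ with law $\nu$, the inputs at times $t\ge1$, and fair bits $\sigma_i$. Freeze level $i$ at its time-zero signs if $\sigma_i=1$. Then run the recursion from time $1$.

Let $\vartheta$ record the frozen levels and their signs. By Lemma 3(a), given $\vartheta$, the sequence $(X_t)_{t\ge1}$ has the law of the corresponding stationary process. Denote its density by $f_\vartheta$.

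**Lemma 4.** *Let $(\tilde f_n)$ be any estimators. In this experiment, the event $\|\tilde f_{n_i}-f_\vartheta\|_\infty\ge\lambda_i/2$ has probability at least $\mathbb P(E_i)/2$. If infinitely many $E_i$ occur almost surely, then so do infinitely many of these events.*

*Proof.* Let $\mathcal H_i$ be generated by $\sigma_1,\ldots,\sigma_i$ and all the drawn variables other than the bits. Put

$$E_i'=E_i\cap\{|\tilde f_{n_i}(z_i)-f_\vartheta(z_i)|\ge\lambda_i/2\}.$$

On $E_i$, no level $l\ge i$ changes during the sample, whether it is frozen or not. So $\tilde f_{n_i}$ does not depend on the bits $\sigma_l$ with $l\ge i$. On the other hand,

$$f_\vartheta(z_i)=\varphi(z_i)+\sigma_iS_{Q(i),0}\lambda_i.$$

At least one of the two values of $\sigma_i$ therefore produces an error of $\lambda_i/2$ or more. Thus $E_i'\in\mathcal H_i$ and $\mathbb P(E_i'|\mathcal H_{i-1})\ge\frac12\mathbf 1_{E_i}$. Taking expectations gives the first claim. Lévy's conditional Borel–Cantelli lemma gives the second. ◇

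*Proof of Theorem 2.* Both $b_n$ and $\rho_n$ decay at least like a power of $n$. Choose an integer $\kappa\ge1$ such that $b_n+\rho_n\le16^{-k}$ for $n=2^{\kappa k}$ and all large $k$.

Let $0=k_0<k_1<\cdots$ be integers, and let $m_i\uparrow\infty$ with $1\le m_i\le i$. Put

$$n_i=2^{\kappa k_i},\qquad N_i=m_in_i,\qquad\lambda_i=m_i\rho_{n_i}.$$

Let $h_i$ be the power of two in $[m_ib_{n_i},2m_ib_{n_i})$. For large $i$ we have $h_i\le2^{-k_i}$ and $\lambda_i\le4^{-k_i}/2$. Discard the finitely many other levels. Let $\mathcal Q_i$ be the tiling of $U_{k_i}\setminus U_{k_{i-1}}$ by dyadic cubes of side $h_i$. By (15), this defines a scheme.

Since $N_i\lambda_i^2h_i^p\le Cm_i^{p+3}k_i$ and $n_{l+1}\ge2n_l$,

$$\mu_i\ge\frac{c\,\delta_i^2(\omega_{k_i}-\omega_{k_{i-1}})}{m_i^{p+3}k_i},\qquad\mathbb P(G_i^c)\le(n_i+p)\sum_{l\ge i}\frac1{N_l}\le\frac C{m_i}.$$

For (a), take $k_i=i$ and $\delta_i=1$. By (16), we can let $m_i$ increase so slowly that $\sum\mu_i=\infty$. By (20) and independence, infinitely many $A_i$ occur almost surely. Condition on the set of these indices. Since $\mathbb P(G_i)\to1$, infinitely many $E_i$ occur almost surely.

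For (b), take $m_i=i$ and $\delta_i=2^{-i}$. By (16), we can choose the $k_i$ recursively so that $\mu_i\ge i$. Then $\mathbb P(E_i)\to1$.

Now freeze no level. By Lemma 3, $f=\varphi$. The process belongs to $\mathcal C$ in case (a) and to $\mathcal C^*$ in case (b).

Since $h_i/b_{n_i}\to\infty$, for large $i$ the function $K_{b_{n_i}}(z_i-\cdot)$ is supported in the set where $\Psi_{Q(i)}=\lambda_i$. On $E_i\in\mathcal E$, Lemma 3(a) therefore gives

$$\big|\mathbb E[f_{n_i}(z_i)|\mathcal E]-K_{b_{n_i}}*\varphi(z_i)\big|=\lambda_i.$$

By Lemma 3(c) and Chebyshev's inequality, on $E_i$,

$$\mathbb P\big(D_{n_i}<m_i\rho_{n_i}/2\,\big|\,\mathcal E\big)\le\frac C{n_ib_{n_i}^p\lambda_i^2}=\frac C{m_i^2\log n_i}\to0.$$

This proves (b). For (a), condition on $\mathcal E$. Along the infinite set of indices for which $E_i$ occurs, the events $D_{n_i}\ge m_i\rho_{n_i}/2$ have conditional probabilities tending to one. So infinitely many of them occur almost surely. ◇

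*Proof of Theorem 3.* Use the two schemes just constructed, with $b_n=\sqrt{r_n}$. Then $\rho_n=r_n$ and $\lambda_i=m_ir_{n_i}\le h_i^2/m_i$. After finitely many more levels are discarded, (17) applies. For every $\vartheta$, the process then belongs to $\mathcal C$ in case (a) and to $\mathcal C^*$ in case (b).

In case (a), Lemma 4 shows that almost surely $\|\tilde f_{n_i}-f_\vartheta\|_\infty\ge m_ir_{n_i}/2$ for infinitely many $i$. By Fubini's theorem, this holds with probability one for some fixed $\vartheta$.

In case (b), Lemma 4 and the reverse Fatou lemma give

$$\mathbb E\limsup_i\,\mathbb P\big(\|\tilde f_{n_i}-f_\vartheta\|_\infty\ge m_ir_{n_i}/2\,\big|\,\vartheta\big)\ge\tfrac12.$$

So the upper limit is at least $1/2$ for some $\vartheta$. ◇

*Proof of Theorem 4.* For the upper bound, put $\lambda=2\max(r_n,\ell_n)$ and $b=\sqrt\lambda$. Then $W(\lambda)\le n\lambda^{(p+4)/2}$. Take $K$ symmetric. Since $\sqrt\varphi$ is Lipschitz, there is a constant $C_2$ such that $K_b(x-\cdot)$ is supported in $\{\varphi>\lambda\}$ whenever $\varphi(x)>C_2\lambda$.

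Use the kernel estimator with bandwidth $b$ on $\{\varphi>C_2\lambda\}$, and the estimate zero elsewhere. Where the estimate is zero, the error is at most $2C_2\lambda$. On the remaining set the bias is $O(b^2)$. By (6), Lemma 1 and (12), the expected supremum of the stochastic error there is at most

$$C\Big(\frac{\log n+W(\lambda)}{nb^p}\Big)^{1/2}\le C\lambda.$$

All these bounds are uniform over $\mathcal C$.

For the lower bound $c\ell_n$, let $k$ be the least integer with $C_14^{-k}\le\ell_n/2$. Use one level, consisting of all admissible cubes of side $h=2^{-k}$, with

$$\lambda_1=ah^2,\qquad\delta_1=1,\qquad n_1=n,\qquad N_1=2(n+p).$$

By (15), (17) and Lemma 3, all the resulting processes belong to $\mathcal C^*$. We have $h^2\asymp\ell_n$ and

$$\omega_k\ge W(\ell_n/2)>n(\ell_n/2)^{(p+4)/2}.$$

Hence $\mu_1\ge c$. Also $\mathbb P(G_1)\ge1/2$, so $\mathbb P(E_1)\ge c$. By Lemma 4, the risk of any estimator, averaged over $\vartheta$, is at least $c\ell_n$.

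The lower bound $cr_n$ is the standard Fano argument. Suppose that $m+1\ge3$ parameters are pairwise $\Delta$ apart, and that the average Kullback–Leibler divergence of the last $m$ laws from the first is at most $(\log m)/10$. Then the minimax risk is at least $c\Delta$ (Tsybakov (2009), Theorem 2.5).

Fix an admissible cube and a small $\epsilon>0$. Divide the cube into $m\asymp h^{-p}$ dyadic cubes of side $h\in(\epsilon\sqrt{r_n}/2,\epsilon\sqrt{r_n}]$, and use the height $ah^2$. Consider the frozen processes in which at most one sign is $1$ and all others are $0$. They belong to $\mathcal C^*$, and their densities are $ah^2$ apart in the uniform norm. The process with all signs zero is iid with density $g$.

Adjoining $V_0$ to the sample can only increase the divergences, and $V_0$ has the same law under all these processes. By the chain rule, each divergence is at most

$$(n+p)\int\frac{\Psi_Q^2}\varphi\le Cnh^{p+4}\le C\epsilon^{p+4}\log n.$$

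For small $\epsilon$ and large $n$, this is less than $(\log m)/10$. The minimax risk is therefore at least $cr_n$. ◇

**Remark 1.** The loss in Example 2 persists when the dependence coefficients decay at a summable power rate. In the one-level scheme used for $\ell_n$, take $\delta_1=N_1^{-\epsilon}$, and choose the cubes with $n^{1+2\epsilon}$ in place of $n$ in the definition of $\ell_n$. Then $\mu_1\ge c$ still holds, and (19) gives $\sup_y\theta_j(y)\le C(1+j)^{-1-\epsilon}$. The resulting lower bound exceeds $r_n$ by a power of $n$ whenever $0<\epsilon<1/\{(1+d)(p+4)\}$.
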